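# On the Sequentiality Bottleneck of Masked Diffusion Without a Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) can provably reason in exponentially fewer steps than chain of thought (CoT). The constructions behind this speed-up use a planner that chooses what to unmask, whereas the diffusion process that defines the training objective unmasks in random order. We show that, at finite precision, the speed-up belongs to the planner. On inputs of length $N$, a $T$-step MDM with random unmasking and a tight evidence lower bound (ELBO) can be simulated by $TN^\gamma$ CoT steps, for every $\gamma>0$. This holds for every polynomial output length, every format of the reasoning trace, and every schedule. More generally, $T(B+1)N^\gamma$ CoT steps suffice if the generated text carries $B$ nats of information about the unmasking order. Consequently, every regular language outside $\mathsf{AC}^0$ requires $T(B+1)\ge N^{1-o(1)}$, although $O(\log N)$ steps suffice with a planner. The bound is unconditional, and we match it up to a factor $N^{o(1)}$ along the whole trade-off.

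## 1 Introduction

An MDM fills many positions in one pass, so it should be able to solve independent subproblems side by side. Svete and Sabharwal (2025) made this precise. Their finite-precision MDMs recognize every regular language in $O(\log N)$ denoising steps, and all of $\mathsf{NC}$ in polylogarithmically many. They call the failure of CoT to exploit such parallelism its *sequentiality bottleneck*. Jiang et al. (2025) proved an analogous speed-up for sampling.

Both results rely on a **planner**, which selects the positions to unmask. The diffusion process itself has none. Svete and Sabharwal introduce the planner because a perfectly trained model can predict any single output symbol from the fully masked string. Such a symbol can therefore hold only an $\mathsf{AC}^0$ answer. But an answer need not occupy a single symbol: one more forward pass can read it off the finished trace. We will see that, with such a readout and enough steps, random unmasking reaches all of $\mathsf{NC}$. So the basic question remains. *Does diffusion itself reason in parallel, or only the planner?*

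Existing lower bounds do not settle this. Information-theoretic bounds fix the distribution to be generated, whereas a reasoner may choose its own traces and make them redundant, randomized, or encoded. Unrolling the model into a circuit handles all traces, but yields only about $\log N/\log\log N$ steps. Appendix A discusses this literature. We answer the question for finite precision.

> **Takeaway 1** (Theorem 3.1). Without a planner, an MDM with a tight ELBO has no polynomial advantage over CoT on any decision problem.

A model that unmasks at random can still imitate a planner, for example by writing blanks wherever it is asked too early. Its output then records the unmasking order. We show that every way of gaining a polynomial advantage leaves such a record.

> **Takeaway 2** (Theorem 3.1). To do the work of $L$ CoT steps in $T$ steps, a planner-free MDM must leak nearly $L/T$ nats about its unmasking order.

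> **Takeaway 3** (Theorems 3.3 and 3.4). For regular languages outside $\mathsf{AC}^0$, including parity and state tracking in any nontrivial finite group, this trade-off is tight.

| Model | Steps for a regular language outside $\mathsf{AC}^0$ |
|---|---|
| CoT | $N^{1\pm o(1)}$ |
| MDM with a planner (Svete and Sabharwal) | $O(\log N)$ |
| No planner, tight ELBO (**new**) | $N^{1\pm o(1)}$ |
| No planner, leakage $B\le N$ (**new**) | $N^{1\pm o(1)}/(B+1)$ |

## 2 Preliminaries

The input $w$ has length $N$, which we take to be sufficiently large. Logarithms are natural.

### 2.1 Transformers and chain of thought

A forward pass of a fixed-depth, finite-precision transformer of polynomial size is an $\mathsf{AC}^0$ circuit (Li et al., 2024). With polynomial padding, the converse also holds (London and Kanade, 2025). We therefore model every forward pass by a polynomial-size circuit with unbounded fan-in AND, OR, and NOT gates. We do not impose uniformity.

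A **CoT of length $L$ and depth $h$** writes $L$ bits. The first $O(\log N)$ are fair coins. Each later bit is computed from $w$ and the previous bits by a polynomial-size circuit of depth $h$. The last bits encode the answer. A model **recognizes** a language if it answers correctly with probability at least $2/3$ on every input. The class $\mathtt{CoT}[L]$ contains the languages recognized with length $O(L)$ and constant depth.

### 2.2 Planner-free masked diffusion models

Fix a finite alphabet $\Sigma$ and a mask symbol $\mathtt m$. At finite precision, the output layer can produce only a fixed finite set $\mathcal D$ of distributions on $\Sigma$.

**Definition 2.1.** A **planner-free MDM** with $T\le\mathrm{poly}(N)$ steps and output length $P\le\mathrm{poly}(N)$ consists of:

1. $\mathsf{AC}^0$ **predictors** $D_t(w,z)\in\mathcal D^P$, for $t\in[T]$ and $z\in(\Sigma\cup\{\mathtt m\})^P$;
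2. a possibly random **schedule** $0=\kappa_0\le\dots\le\kappa_T=P$, whose law does not depend on $w$;
3. an $\mathsf{AC}^0$ **readout** $\mathrm{Out}(w,y)\in\{0,1,\bot\}$.

The model draws a uniform permutation $\pi$ of $[P]$, independently of $\kappa$, and starts from $z=\mathtt m^P$. Step $t$ unmasks the positions $\pi(j)$ with $\kappa_{t-1}<j\le\kappa_t$. It draws their symbols independently from $D_t(w,z)_{\pi(j)}$, where $z$ is the string before the step. The answer is $\mathrm{Out}(w,y)$ for the final string $y$.

Multinomial $\kappa$ gives the usual reverse process with an arbitrary masking schedule. Deterministic $\kappa$ gives fixed batch sizes.

Let $Q_w$ be the law of the run $(\kappa,\pi,y)$. For a distribution $p$ of traces, let $F_p$ be the law under which $y\sim p$ is independent of $(\kappa,\pi)$. This is the forward masking process, read backwards. We compare the two laws in both directions.

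**Definition 2.2.** The **ELBO gap** on a trace distribution $p_w$ is
$$\mathrm{KL}(F_{p_w}\|Q_w)=\mathbb E_{F_{p_w}}[-\log Q_w(y\mid\kappa,\pi)]-H(p_w).$$
The **leakage** is the mutual information
$$I_{Q_w}(y;\kappa,\pi)=\min_p\mathrm{KL}(Q_w\|F_p).$$

The ELBO gap is the excess of the $T$-step training loss over the entropy of the traces. We call the ELBO **tight** if the gap is at most $1/100$ for some choice of $p_w$. Leakage refers to no training data, and every planner-free MDM has finite leakage. Bounds on either quantity are required to hold on every input.

## 3 Theoretical results

All proofs are in Appendix C. Hidden constants may depend on the model and, where applicable, on the language and the error tolerance.

### 3.1 CoT can simulate planner-free MDMs

**Theorem 3.1.** Let $M$ be a planner-free MDM with $T$ steps and output length $P$. Let $\varepsilon>0$ be a constant, and let $1\le k\le\log N$ be an integer.

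(a) If $M$ has leakage at most $B$, there is a CoT of depth $O(k)$ and length
$$T\,(B+1)\,P^{1/k}\,\mathrm{polylog}\,N$$
whose answer is within total variation distance $\varepsilon$ of $M$'s answer on every input.

(b) If instead $M$ has ELBO gap at most $2\delta^2$, the same holds with $B=0$ and distance $\delta+\varepsilon$.

The hidden constants do not depend on $k$.

Write $\mathtt{uMDM}[T,B]$ for the languages recognized by planner-free MDMs with $T$ steps and leakage at most $B$. Taking $k$ to be a large constant gives the following.

**Corollary 3.2 (The sequentiality bottleneck of diffusion).** For every $\gamma>0$,
$$\mathtt{uMDM}[T,B]\subseteq\mathtt{CoT}[T(B+1)N^\gamma].$$
Every language recognized by a $T$-step planner-free MDM with a tight ELBO is in $\mathtt{CoT}[TN^\gamma]$.

A direct simulation would write all $P$ symbols. Ours drafts them from only $k$ predictor calls and writes down just the corrections.

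To see why there are few corrections, suppose that many predictions change at a step boundary. Positions unmasked just before the boundary follow the old predictions, and those just after follow the new ones. By the switching lemma, the new predictions can be computed slightly ahead of time from a little advice. An observer who holds $y$ can then tell on which side of the boundary the affected positions tended to fall. This is impossible in the forward process. The test covers roughly a $1/T$ fraction of the changed positions, which explains the product $T(B+1)$.

### 3.2 Regular languages need nearly linearly many steps

Call trace distributions $p_w$ **checkable** for a language $\mathcal L$ if the readout satisfies two conditions. On every pair $(w,y)$, it gives either the correct answer or $\bot$. Under $y\sim p_w$, it gives the correct answer with probability at least $2/3$. A complete step-by-step calculation is an example.

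**Theorem 3.3.** Let $\mathcal L$ be a regular language outside $\mathsf{AC}^0$, and let $M$ be a $T$-step planner-free MDM. There is a constant $c$ such that, with
$$N^*=N\exp\!\big(-c\sqrt{\log N\log\log N}\big),$$
the following hold for infinitely many $N$.

(a) If $M$ recognizes $\mathcal L$ with leakage at most $B$, then $T(B+1)\ge N^*$.

(b) If $M$ recognizes $\mathcal L$ with a tight ELBO, then $T\ge N^*$.

(c) If $M$ has ELBO gap at most $G$ on traces checkable for $\mathcal L$, then $T(G+1)\ge N^*$.

Part (c) also covers large gaps. However proofs of parity are formatted, a model with polylogarithmically many steps has excess loss $N^{1-o(1)}$ on them.

### 3.3 The trade-off is tight, and a planner removes it

**Theorem 3.4.** Suppose $\mathcal L$ has fan-in-two circuits of size $s\le\mathrm{poly}(N)$ and polylogarithmic depth. There are $\Lambda_1=\mathrm{polylog}\,N$, an $\mathsf{AC}^0$ predictor and readout, and checkable binary traces $p_w$ of length at most $s\Lambda_1$, with these properties.

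(a) For every $\Lambda_1\le T\le\mathrm{poly}(N)$, random unmasking with the linear $T$-step schedule recognizes $\mathcal L$. Both the leakage and the ELBO gap are at most $s\Lambda_1/T+o(1)$.

(b) With a fixed, planned order, the same predictor samples $p_w$ exactly in at most $\Lambda_1$ steps.

Thus planner-free MDMs with a vanishing ELBO gap recognize all of $\mathsf{NC}$ in polynomially many steps. Regular languages have circuits of size $O(N)$ and depth $O(\log N)$, given by a balanced product in the transition monoid. Theorems 3.3 and 3.4 therefore give a dichotomy.

**Corollary 3.5.** If a regular language is in $\mathsf{AC}^0$, the readout alone recognizes it. Otherwise, for planner-free MDMs with a tight ELBO, $N\,\mathrm{polylog}\,N$ steps suffice and $N^{1-o(1)}$ are necessary infinitely often.

## 4 Discussion

**What the planner provides.** In Theorem 3.4, changing only the unmasking order reduces the step count from nearly linear to polylogarithmic on regular languages. Theorem 3.3 shows that, with a tight ELBO, no choice of polynomial padding, trace format, or noise schedule achieves this reduction. Confidence-based and blockwise decoding are planners in this sense, so the lower bounds do not apply to them.

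**Scope.** Our models do not resample unmasked symbols. Both of our measures concern the joint law of the order and the output. Accuracy of the output law alone is a weaker requirement (Wu, 2026), and we make no claim under it. The simulating CoT is randomized and nonuniform, and its forward pass may be polynomially larger than the MDM's.

**The role of finite precision.** Stronger predictors can make much better use of a little leakage.

**Proposition 4.1.** Allow $\mathsf{TC}^0$ predictors and readouts and a vocabulary of polynomial size. Then every language with polynomial-size circuits of depth $h$ is recognized by a planner-free MDM with $h$ steps and leakage $O(h\log N)$.

An analogue of Theorem 3.1(a) for these models would thus give every language in $\mathsf{NC}$ a CoT of $N^\gamma$ threshold-circuit steps. Whether Theorem 3.1(b) extends to them remains open.

## 5 Conclusion

At finite precision, masked diffusion with random unmasking and a tight ELBO shares the sequentiality bottleneck of CoT. To reason polynomially faster, a model must either control its unmasking order or record that order in its output. For regular languages, we have determined the cost of the second option up to a subpolynomial factor.

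## A Related work on the limits of parallel unmasking

**Fixed targets.** Feng et al. (2025) exhibit a hidden Markov target that needs linearly many random-unmasking steps. Li and Cai (2025), Chen et al. (2025), and Lavenant and Zanella (2025) relate sampling error to the dependencies in a given target. Wen et al. (2026a, 2026b) prove round lower bounds for specific targets under adaptive orders. In the second paper, a "plan" is a set of latent variables. Our bounds fix only the problem to be solved and range over all trace distributions.

**Computational limits.** Svete and Sabharwal (2025, §2.2) and Liu et al. (2025) confine accurate diffusion models to the circuit class of their backbone when the model denoises the answer directly. Jiang et al. (2025) and Zhang et al. (2026) prove sampling lower bounds for $\mathsf{AC}^0$ predictors with planners but little extra workspace. For input–output pairs of regular languages, Zhang et al. obtain $\Theta(\log N/\log\log N)$ rounds. We remove the planner, allow any polynomial workspace, and obtain nearly linear bounds. Amiri et al. (2025) prove linear CoT lower bounds for the same languages under hard attention.

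**Borrowed techniques.** Drafting and verifying with shared randomness comes from speculative sampling (Leviathan et al., 2023; Anari et al., 2024). Lemma B.4 is the subcube argument of Impagliazzo et al. (2012) and Håstad (2014). Enumerating transcripts is standard and is also used by Zhang et al. Theorem 3.4 combines the secret sharing of Benaloh and Leichter (1988) with the amplifier of Valiant (1984). Its staggered thresholds are modeled on the hard instances of Karp et al. (1988) and Anari et al. Proposition 4.1 uses packed secret sharing (Franklin and Yung, 1992). The main new ingredients are Lemma C.1 and Theorem C.2.

## B Theoretical gadgets

### B.1 Probability

For laws $\mu,\nu$ and an event $E$, data processing gives
$$\mu(E)\log\frac1{\nu(E)}\le\mathrm{KL}(\mu\|\nu)+1.\tag{1}$$

**Lemma B.1 (Adaptive sampling).** Suppose sets $J_1,J_2,\dots,J_r$ are exposed in turn. Given the past, $J_e$ is a uniform subset of prescribed size of a set $\Omega_e$. Both $\Omega_e$ and a subset $U_e\subseteq\Omega_e$ are determined by the past. Put
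$$H=\sum_e|U_e\cap J_e|,\qquad \mu=\sum_e|U_e||J_e|/|\Omega_e|.$$
Each of the inequalities $H\le2\mu+b$ and $\mu\le2H+2b$ fails with probability at most $e^{-b}$.

*Proof.* A hypergeometric moment generating function is at most the corresponding binomial one (Hoeffding, 1963, Theorem 4). Conditioning successively gives $\mathbb E\exp(\lambda H-(e^\lambda-1)\mu)\le1$. Apply Markov's inequality with $\lambda=\pm1$. ∎

### B.2 Random restrictions

The restriction $\mathcal R_q$ independently leaves each variable free with probability $q$ and otherwise assigns it a fair bit. Write $\mathrm{DT}$ for decision-tree depth. We use the following form of the switching lemma (Rossman, 2019; Harsha et al., 2023), which builds on Håstad (2014).

**Fact B.2.** There is an absolute constant $c_0$ with the following property. If $f$ has a circuit of size $s\ge2$ and depth $h$, and $q\le(c_0\log s)^{-h}$, then for all $\tau>0$,
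$$\Pr_{\rho\sim\mathcal R_q}[\mathrm{DT}(f|_\rho)\ge\tau]\le e^{-\tau}.$$

**Lemma B.3.** Let such an $f$ have $n$ variables. Let $\rho$ be uniform among restrictions with $m$ free variables, $n_1$ ones, and $n_0$ zeros. If $m\le\min(n_0,n_1)(c_0\log s)^{-h}$, then $\Pr[\mathrm{DT}(f|_\rho)\ge\tau]\le(n+1)^2e^{-\tau}$.

*Proof.* Consider the independent restriction with probabilities $(m,n_1,n_0)/n$. It can be generated in two stages. First fix each variable to the more frequent bit with probability $|n_1-n_0|/n$. Then apply $\mathcal R_q$ to the rest, with $q=m/(m+2\min(n_0,n_1))$. Fact B.2 applies to the second stage. The counts $(m,n_1,n_0)$ are the most likely of at most $(n+1)^2$ possibilities, and conditioning on them gives $\rho$. ∎

**Lemma B.4.** Let $q=(c_0\log s)^{-h}$. Take at most $e^{qn/8}$ subsets of $\{0,1\}^n$, each decided by a circuit of size $s$ and depth $h$. With probability at least $1-2e^{-qn/8}$ over $\rho\sim\mathcal R_q$, each set meets the subcube $\rho$ in a disjoint union of subcubes of dimension at least $qn/4$.

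*Proof.* By a Chernoff bound, $\rho$ leaves at least $qn/2$ variables free, except with probability $e^{-qn/8}$. By Fact B.2 and a union bound, all the restricted circuits have decision trees of depth below $qn/4$, except with probability $e^{-qn/8}$. Take their accepting leaves. ∎

### B.3 Secret sharing with staggered thresholds

Let $\Phi$ be a read-once formula of binary AND and OR gates. To **share** a bit $v$, assign it to the root. An OR gate copies its bit to both children. An AND gate gives its children uniform bits whose XOR is its own bit. The leaf bits form a **block**.

A partly revealed block is **open** if $\Phi$ accepts the indicator of its revealed leaves. An open block determines $v$, while the revealed bits of a closed block have a law independent of $v$ (Benaloh and Leichter, 1988). Sharings of $v$ are uniform on an affine space over $\mathbb F_2$. Hence every conditional marginal is deterministic or uniform.

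**Lemma B.5.** For $h\le\mathrm{polylog}\,N$, there are read-once formulas $\Phi_1,\dots,\Phi_h$ of depth $O(\log\log N)$ and a number $T_0=\mathrm{polylog}\,N$ with the following property. Reveal each leaf at an independent uniform step in $[T]$, where $T\ge T_0$. For any $j'<j$ and $t\in[T]$, the probability that a $\Phi_j$-block is open after step $t$ while a $\Phi_{j'}$-block is closed after step $t-1$ is at most $e^{-\log^2N}$.

*Proof.* Take the least $l\ge2$ with $2^l\ge2h$. Let $G_j$ test whether an $l$-bit number is at least $2^{l-2}+j$. Peeling off leading bits expresses $G_j$ as a read-once AND/OR formula. Its acceptance probability $\phi_j(\alpha)$ on $\alpha$-biased bits is $l$-Lipschitz, and
$$\alpha^2\le\phi_j(\alpha)\le2\alpha,\qquad \phi_{j'}(\alpha)-\phi_j(\alpha)\ge\min(\alpha,1-\alpha)^l.$$

Put $x_*=(3-\sqrt5)/2$, $\xi=8^{-l}/3$, and $T_0=l/\xi$. For every $\alpha\in[0,1-1/T]$,
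$$\phi_j(\alpha+1/T)\le x_*-\xi\quad\text{or}\quad\phi_{j'}(\alpha)\ge x_*+\xi.\tag{2}$$
The first alternative holds for $\alpha\le1/8$, and the second for $\alpha\ge7/8$. In between, failure of the first gives $\phi_j(\alpha)>x_*-2\xi$, and the gap of $3\xi$ gives the second.

The formula $(a\vee b)\wedge(c\vee d)$ maps an acceptance probability $x$ to $A(x)=(2x-x^2)^2$. This increasing map has fixed points $0,x_*,1$, with $A'(x_*)>1$. It also satisfies $A(x)\le4x^2$ and $1-A(x)\le2(1-x)^2$. So $O(\log(1/\xi)+\log\log N)$ iterations send $x_*-\xi$ below $e^{-\log^2N}$ and $x_*+\xi$ above $1-e^{-\log^2N}$. Let $\Phi_j$ be this iterated formula on disjoint copies of $G_j$, and apply (2) with $\alpha=(t-1)/T$. ∎

## C Proofs

### C.1 Comparing nearby intervals

In C.1 and C.2, fix the input $w$ and the schedule $\kappa$. Write $Q$ for the model's law of $(\pi,y)$. Write $F_y$ for the law with $y$ fixed and $\pi$ uniform.

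An event is **$\delta$-rare** if it is contained in $E'\cup E''$, where $Q(E')\le\delta$ and $F_y(E'')\le\delta$ for every $y$. Under unions, the parameters $\delta$ add.

We call $j$ the **rank** of position $\pi(j)$. Let $z_j$ be $y$ with only $\pi([j])$ revealed. For $\kappa_{t-1}<j\le\kappa_t$, put
$$d^j=D_t(w,z_{\kappa_{t-1}})\in\mathcal D^P.$$
This vector is determined by the positions and symbols of ranks below $j$. An interval $I$ of ranks is **flat** if it lies within one step. We then write $d^I$ for its common prediction vector.

**Lemma C.1.** There is $\Lambda=\mathrm{polylog}\,N$ such that the following holds. Let $a$ be a rank and $\omega$ a positive integer. Let
$$I_1^-<I_1^+<\dots<I_r^-<I_r^+$$
be nonempty flat intervals in $(a+\omega,P-\omega]$, with $|I_e^-|=|I_e^+|$. Let $\ell_e$ be the length of the smallest interval containing $I_e^-\cup I_e^+$, and suppose $\theta=\Lambda\sum_e\ell_e/\omega\le1$. Write $d_e^\pm=d^{I_e^\pm}$, and define
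$$Y_e=\#\{i\in\pi(I_e^+):d^+_{e,i}\ne d^-_{e,i}\},\qquad X_e=\#\{i\in\pi(I_e^+):d^+_{e,i}\ne d^a_i\}.$$
For every $b\ge\log N$, outside a $3e^{-b}$-rare event,
$$\sum_eY_e=O\big(b\log N+\theta\log^2N\cdot\max_eX_e\big).$$

*Proof.* Discard pairs within a single step, since they have $Y_e=0$. Let $t_e$ be the step containing $I_e^+$, and put
$$\alpha_e=\min I_e^--1,\qquad\beta_e=\kappa_{t_e-1},\qquad J_e=\pi((\alpha_e,\beta_e]),\qquad A_e=\pi(I_e^+).$$

**Step 1: Short advice gives the new predictions early.** Fix $y$. We claim that, with $F_y$-probability at least $1-2e^{-b}$, there are sets $Z_e\subseteq J_e$ with two properties:

- applied to $y$ revealed on $\pi([\alpha_e])\cup Z_e$, the predictor $D_{t_e}$ agrees with $d_e^+$ on $A_e$;
- $\sum_e|Z_e|=O(b+\theta\log N\cdot\max_eX_e)$.

Condition on $\pi|_{[a]}$, which fixes $d^a$. Given $A_e$ and $v\in\mathcal D^{A_e}$, define a Boolean function $f_v$ on sets $S$ of positions outside $\pi([a])\cup A_e$. It tests whether $D_{t_e}$, applied to $y$ revealed on $\pi([a])\cup S$, equals $v$ on $A_e$. All these functions have circuits of a common polynomial size $s$ and constant depth $h$. Set $\Lambda=2(c_0\log s)^h$ and $m=\lfloor\omega/\Lambda\rfloor$. Then $m\ge\ell_e\ge|J_e|$.

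Using fresh randomness for each $e$, enlarge $J_e$ to a set $W_e$ of size $m$ by adding uniform positions from $\pi((a,\alpha_e])$. Let $\rho_e$ leave $W_e$ free, assign one to the rest of $\pi((a,\beta_e])$, and assign zero elsewhere. Given $A_e$, this restriction is uniform with its prescribed counts. It has at least $\omega/2$ ones and at least $\omega$ zeros, so Lemma B.3 applies.

At most $(P|\mathcal D|)^\chi$ vectors $v$ are at Hamming distance $\chi$ from $d^a|_{A_e}$. A union bound over $e$, $\chi$, and $v$ shows that, except with probability $e^{-b}$, all of them satisfy
$$\mathrm{DT}(f_v|_{\rho_e})\le b+O((1+\chi)\log N).\tag{3}$$

Take $v=d_e^+|_{A_e}$, for which $\chi=X_e$. Let $\Gamma_e\subseteq W_e$ be the variables queried on the all-ones input by a canonical optimal tree for $f_v|_{\rho_e}$. That input is accepted. Put $Z_e=\Gamma_e\cap J_e$. Masking $J_e\setminus Z_e$ changes no queried variable, which proves the first property.

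For the second property, process the pairs from last to first. At stage $e$, expose $\pi$ on ranks above $\beta_e$, then $W_e$, and then $J_e$. The sets $W_{e'}$ with $e'>e$ carry no information about the order within $\pi((a,\beta_e])$. Hence, once $W_e$ is exposed, $J_e$ is a uniform subset of $W_e$ of its prescribed size, and $\Gamma_e$ is already determined. By Lemma B.1, except with probability $e^{-b}$,
$$\sum_e|Z_e|\le2\sum_e\frac{\ell_e|\Gamma_e|}m+b\le4\theta\max_e|\Gamma_e|+b.$$
Together with (3), this proves the claim.

**Step 2: Early predictions reveal the order.** An *advice list* is a list of triples $(e,i,\sigma)$ with $i\in[P]$ and $\sigma\in\Sigma$. There are at most $(P^2|\Sigma|)^n$ lists of length $n$. Choose $b_n=b+O((n+1)\log N)$ so that the sum of $e^{-b_n}$ over all lists of all lengths is at most $e^{-b}$.

Fix a list of length $n$. Overwrite $z_{\alpha_e}$ according to its triples with first entry $e$, and let $g_e$ be the output of $D_{t_e}$ on the result. Both $g_e$ and $d_e^-$ are determined by the first $\alpha_e$ ranks. With $\mathbf 1_\sigma$ the one-hot vector of $\sigma$, define
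$$\varphi_{e,i}(\sigma)=\tfrac12\big(\|\mathbf 1_\sigma-d^-_{e,i}\|_2^2-\|\mathbf 1_\sigma-g_{e,i}\|_2^2\big)\in[-1,1],$$
$$\Delta=\sum_e\Big(\sum_{i\in\pi(I_e^+)}\varphi_{e,i}(y_i)-\sum_{i\in\pi(I_e^-)}\varphi_{e,i}(y_i)\Big).$$
Let $H$ count the terms with $g_{e,i}\ne d^-_{e,i}$. All other terms vanish. Obtain $\bar\Delta$ from $\Delta$ by replacing the term of each rank $j$ with its mean under $d^j_{\pi(j)}$. Fix $\lambda>0$.

Under $F_y$, condition on the first $\alpha_e$ ranks and on the set $\pi(I_e^-\cup I_e^+)$. This set is split uniformly into two halves. Generate the split by a random pairing followed by independent fair choices within pairs. Since $\cosh(\lambda(x-x'))\le e^{\lambda^2(x^2+x'^2)}$, successive conditioning over $e$ gives
$$\mathbb E_{F_y}\exp(\lambda\Delta-\lambda^2H)\le1.$$

Under $Q$, expose each position and then its symbol, in rank order. Hoeffding's lemma gives
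$$\mathbb E_Q\exp\big(\lambda(\bar\Delta-\Delta)-\lambda^2H/2\big)\le1.$$

Apply Markov's inequality to both bounds, and take a union bound over lists. Outside an $e^{-b}$-rare event, every list satisfies
$$\bar\Delta\le\tfrac32\lambda H+2b_n/\lambda.\tag{4}$$

Now use the list of all $(e,i,y_i)$ with $i\in Z_e$. For this list, $g_e=d_e^+$ on $A_e$, so $\sum_eY_e\le H$. The mean of $\varphi_{e,i}$ is $\frac12\|g_{e,i}-d^-_{e,i}\|_2^2$ on $\pi(I_e^+)$, and the negative of that on $\pi(I_e^-)$. Thus $\bar\Delta\ge c_1H/2$, where $c_1>0$ is a lower bound on the squared distance between distinct members of $\mathcal D$. With $\lambda=c_1/6$, inequality (4) gives $H\le48b_n/c_1^2$. Substituting the bound on $n=\sum_e|Z_e|$ completes the proof. ∎

### C.2 Predictions rarely change

Given a set of ranks called **anchors**, call rank $j$ a **miss** if no anchor is at most $j$, or if
$$d^j_{\pi(j)}\ne d^a_{\pi(j)}$$
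for the largest anchor $a\le j$.

**Theorem C.2.** For every $k\ge1$, there is a set of at most $k$ anchors, depending on $\kappa$ but not on $w$, with the following property. For every $b\ge\log N$, outside an $e^{-b}$-rare event there are at most $TbP^{1/k}\,\mathrm{polylog}\,N$ misses.

*Proof.* Let $R=\lceil KT\Lambda\log^2N\rceil$ for a large constant $K$. No hidden constant below depends on $K$ or $k$. All uses of Lemma B.1 are under $F_y$.

**Step 1: Cells and windows.** Put $\omega(j)=\min(j,P-j)$. Starting from $j=R$, and as long as $\omega(j)\ge R$, form a **cell** from the next $2\lfloor\omega(j)/R\rfloor$ ranks and advance $j$ to its end. This produces $O(R\log N)$ cells and leaves at most $2R$ ranks uncovered.

From one cell to the next, $j$ and $P-j$ change by factors in $[1-2/R,1+2/R]$. Across $O(R)$ consecutive cells, these quantities, $\omega(j)$, and the cell lengths therefore vary by only constant factors.

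Group the cells into **windows** of $R$ consecutive cells, numbered from $0$. The last window may be shorter. If there are fewer than five full windows, then $P=O(R)$ and there is nothing to prove. Cells in windows $0$ to $3$ have length $O(1)$.

Fewer than $T$ cells are not flat. For a cell $C$ in a window $\nu\ge2$, let $C^\flat$ be the last flat cell at or before $C$. It lies within $T$ cells of $C$. Choose a reference rank $a^{(\nu)}$ in a flat cell of window $\nu-2$.

A **transition** $e$ is a pair of flat cells $C<C'$ in different steps with no flat cell between them. It belongs to the window of $C'$. There are at most $T$ transitions. Let $I_e^-$ be the last, and $I_e^+$ the first, $\min(|C|,|C'|)/2$ ranks of $C$ and $C'$, respectively. All these intervals are disjoint. Let $u_e$ count the positions still masked just before $C'$ on which $d^C$ and $d^{C'}$ differ.

For an interval $I$, let $\eta(I)=|I|/(P-\min I+1)$. This is the fraction of the remaining positions that $I$ unmasks. If $I$ is a cell or some $I_e^+$, then
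$$\eta(I)=\Theta\big(\min I/(RP)\big).\tag{5}$$
Define
$$V_\nu=\sum_{e\text{ in window }\nu}\eta(I_e^+)\,u_e,\qquad V=\max_{\nu\ge2}V_\nu.$$

We will use the following observation twice.

> $(*)$ Suppose a position has different predictions on two flat cells and is still masked just before the later one. Then it is counted in $u_e$ for some transition between them.

**Step 2: Distance from the reference.** Let $I$ be a fixed interval inside a cell $C$ of window $\nu\ge2$. Except with probability $e^{-b}$,
$$\#\{i\in\pi(I):d_i^{C^\flat}\ne d_i^{a^{(\nu)}}\}=O(V+b).\tag{6}$$
For $\nu\le3$, this holds because $|I|=O(1)$. For $\nu\ge4$, observation $(*)$ bounds the number of eligible masked positions by $\sum u_e$, summed over transitions in windows $\nu-2$ to $\nu$. These transitions satisfy $\eta(I)=O(\eta(I_e^+))$ by (5). Lemma B.1 gives (6).

**Step 3: Bounding $V$.** Apply Lemma C.1 to the transitions of a window $\nu\ge2$, with reference $a^{(\nu)}$. At least $R/2$ cells separate the reference from their intervals. We may therefore take $\omega=\Theta(\omega(j))$ for any rank $j$ in the window. The pairs span at most $3T$ cells in total, so
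$$\theta=O(\Lambda T/R)=O\big(1/(K\log^2N)\big).\tag{7}$$
By (6), each $X_e$ is $O(V+b)$. Lemmas B.1 and C.1 now give
$$V_\nu\le2\sum_eY_e+2b\le O(b\log N)+O(V/K).$$
Maximizing over $\nu$ and taking $K$ large yields $V=O(b\log N)$.

**Step 4: Cells that are not flat.** Cut each non-flat cell $C$ in a window $\nu\ge2$ into flat pieces of length at most $|C^\flat|$. This takes $O(T)$ pieces in total. For each piece $I^+$, choose an interval $I^-\subseteq C^\flat$ of equal length. Apply Lemma C.1 to this single pair, with reference $a^{(\nu)}$.

Bound (7) still holds, so $Y=O(b\log N+X/K)$. By (6), $X\le Y+O(V+b)$. Hence $Y=O(b\log N)$ for large $K$. In total, only $O(Tb\log N)$ ranks $j$ in these cells have $d^j_{\pi(j)}\ne d^{C^\flat}_{\pi(j)}$.

**Step 5: Anchors.** Let $a_1$ be the first rank of a flat cell in window $2$. Let $a_{l+1}$ be the first rank of the earliest flat cell starting at or after $P^{1/k}a_l$, if one exists. This gives at most $k$ anchors.

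For a cell $C$ starting at or after $a_1$, let $a(C)$ be the last anchor at or before its start. Then $\min C^\flat<P^{1/k}a(C)$. By (5), every transition $e$ between $a(C)$ and $C^\flat$ satisfies $\eta(C)=O(P^{1/k}\eta(I_e^+))$. Observation $(*)$ and Lemma B.1, applied to all these cells together, give
$$\sum_C\#\{i\in\pi(C):d_i^{C^\flat}\ne d_i^{a(C)}\}\le O(R\log N)\,P^{1/k}\sum_{\nu\ge2}V_\nu+b=O(RP^{1/k}b\log^3N).$$

Every miss is counted here, is counted in Step 4, or is among the $O(R)$ ranks before $a_1$ or after the last cell. We have excluded $O(T+\log N)$ events, each $3e^{-b}$-rare. Running the argument with $b+O(\log N)$ in place of $b$ proves the theorem. ∎

### C.3 Proofs of results in Section 3.1

*Proof of Theorem 3.1.* A **seed** consists of $\kappa$, $\pi$, and independent random maps $\psi_j:\mathcal D\to\Sigma$ with $\psi_j(d)\sim d$ for each $d$. The recursion $y_{\pi(j)}=\psi_j(d^j_{\pi(j)})$ realizes $Q_w$. Fix a seed and the anchors of Theorem C.2.

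The CoT maintains a list of corrections, each consisting of a rank and a symbol. The list determines a draft of $y$:

- A corrected rank receives its listed symbol.
- Any other rank with no anchor at or before it receives a fixed symbol.
- Any remaining rank $j$ receives $\psi_j(d^a_{\pi(j)})$. Here $a$ is the last anchor at or before $j$, and $d^a$ is computed from the draft below rank $a$.

Computing the draft takes at most $k$ successive predictor calls. One more parallel layer of calls computes every $d^j$ from the draft. Find the first rank $j$ whose draft symbol differs from $\psi_j(d^j_{\pi(j)})$, and append that correction. All of this has polynomial size and depth $O(k)$, and a correction takes $O(\log N)$ bits.

By induction on ranks, $j$ is the first rank at which the draft differs from the true run, and the correction is the true symbol. Corrected ranks therefore increase strictly. Each is a miss of the true run, because the draft below it is correct. If no correction is found, the draft equals $y$.

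Run as many rounds as the bound in Theorem C.2, and then apply the readout to the draft. This CoT has length $TbP^{1/k}\,\mathrm{polylog}\,N$. It reproduces the model's answer outside $E'\cup E''$, where, after averaging over $\kappa$,
$$Q_w(E')\le e^{-b},\qquad F_p(E'')\le e^{-b}\quad\text{for every }p.\tag{8}$$

For (a), let $p$ be the model's output law and take $b=\log N+4(B+1)/\varepsilon$. Inequality (1) gives $Q_w(E'')\le\varepsilon/4$. For (b), take $b=\log N$. Pinsker's inequality gives $Q_w(E'')\le\delta+1/N$.

It remains to shorten the seed, which we do as in Newman (1991). Draw $O(N/\varepsilon^2)$ seeds, their number a power of two. By Hoeffding's inequality and a union bound over inputs, some such collection preserves all three answer probabilities to within $\varepsilon/10$ on every input. Hard-wire this collection, and let the initial coins select a seed. ∎

*Proof of Corollary 3.2.* Choose a constant $k$ with $P^{1/k}\le N^{\gamma/2}$, and take $\varepsilon=1/100$. For a tight ELBO, take $\delta=1/\sqrt{200}$. In both cases the CoT errs with probability below $0.42$. A majority over constantly many repetitions reduces the error to $1/3$. ∎

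### C.4 Proofs of results in Section 3.2

*Proof of Theorem 3.3.* A regular language is outside $\mathsf{AC}^0$ exactly when, for some positive length, the syntactic images of the words of that length contain a nontrivial group (Barrington et al., 1992).

Choose equally long words $v_0,v_1$ representing the group's identity and an element of order $m\ge2$. Choose a context $(v,v')$ that distinguishes them. For $x\in\{0,1\}^n$, membership of
$$v\,v_{x_1}\cdots v_{x_n}\,v'$$
is then a nonconstant function of $\sum_ix_i\bmod m$. Restrict attention to these inputs, for which $N=\Theta(n)$.

Set $k=\lceil\sqrt{\log N/\log\log N}\rceil$. For a deterministic CoT of depth $O(k)$, the inputs producing any given transcript are decided by a polynomial-size circuit of depth $O(k)$: check all its bits in parallel. Lemma B.4 applies to these sets with $q=(\log N)^{-O(k)}$. Note that $qn\to\infty$.

**Parts (a) and (b).** Put $B=0$ in case (b). Theorem 3.1 and constantly many repetitions give a CoT of length $L=T(B+1)P^{1/k}\,\mathrm{polylog}\,N$ and error below $1/(2m)$. Fix its coins so that this error bound holds for uniform $x$.

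Suppose $L\le qn/8$. By Lemma B.4, with probability $1-o(1)$ a random subcube splits into subcubes of dimension at least $qn/4$, each with a constant transcript. On each of them, $\sum_ix_i\bmod m$ is asymptotically uniform. A uniform point of the random subcube is uniform on $\{0,1\}^n$, so the error is at least $1/m-o(1)$. This is a contradiction. Therefore
$$T(B+1)\ge\frac{N}{P^{1/k}(\log N)^{O(k)}}\ge N^*.$$

**Part (c).** Use the construction in C.3 with $b=\log N+12(G+1)$, without shortening the seed. Its length is $L=T(G+1)P^{1/k}\,\mathrm{polylog}\,N$. By (1) and (8),
$$F_{p_w}(E'\cup E'')\le1/12+1/N.$$
So the event that the run avoids $E'\cup E''$ and its answer is not $\bot$ has $F_{p_w}$-probability at least $1/2$. By (1) again, it has $Q_w$-probability at least $e^{-2(G+1)}$.

Fix a seed for which this event holds on at least that fraction of the inputs $x$. Some transcript with an answer other than $\bot$ is then shared by a set of density at least $2^{-L}e^{-2(G+1)}$. The CoT's answer is always a readout value, so membership is constant on this set. The set therefore contains no subcube of dimension $m$. By Lemma B.4, its density is at most $2e^{-qn/8}$. Hence $L+G+1=\Omega(qn)$, which gives $T(G+1)\ge N^*$. ∎

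### C.5 Proofs of results in Section 3.3

*Proof of Theorem 3.4.* Let the circuit have depth $h$. The *level* of a gate is the length of the longest path to it from an input. Take the formulas of Lemma B.5, and let $m=\mathrm{polylog}\,N$ bound their numbers of leaves.

**Traces and readout.** For each gate of level $j$, the trace contains $r=\Theta(\log N)$ independent sharings of its value under $\Phi_j$, where $r$ is odd. This defines $p_w$, with $P\le srm$.

A gate is *available* when all its blocks are open. Its *decoded value* is the majority of the bits they determine, with inconsistent blocks counted as zero. The readout decodes every gate and checks it against its inputs. It returns the output gate's value if all checks pass, and $\bot$ otherwise. The traces are thus checkable.

**Predictor.** Consider position $i$ in a block of gate $g$. If all gates feeding $g$ are available, evaluate $g$ from their decoded values and $w$, and let $\mathcal V$ contain just the result. Otherwise let $\mathcal V=\{0,1\}$.

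Predict uniformly among the bits that, placed at $i$, keep the block consistent with a sharing of some value in $\mathcal V$. If there is no such bit, predict a fair coin. On a block consistent with its true value, this is the exact conditional law in two cases: when $\mathcal V$ contains only the true value, and when revealing $i$ leaves the block closed.

Consistency can be checked from the leaves upward by a bounded-fan-in circuit of depth $O(\log\log N)$. Cut this circuit into constantly many layers, so that each output of a layer depends on $O(\log N)$ of that layer's inputs. Replacing these functions by DNFs gives an $\mathsf{AC}^0$ circuit. Majorities of $O(\log N)$ bits also have polynomial-size DNFs. So the predictor and readout are in $\mathsf{AC}^0$.

**Part (b).** Proceed level by level, unmasking one position per block of the current level at each step. Every prediction is exact, and at most $hm$ steps are used.

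**Part (a).** Under the linear schedule, positions receive independent uniform steps in $[T]$. Assume $T\ge\max(T_0,100m^2)$. A block is *clean* if its positions receive distinct steps. Blocks are independently unclean, each with probability at most $m^2/T$. The number $U$ of unclean blocks therefore satisfies $\mathbb EU\le srm^2/T$.

Call the order *good* if:

- most blocks of every gate are clean;
- whenever a block is open after step $t$, all gates feeding its gate were available after step $t-1$.

By Lemma B.5, the order fails to be good with probability at most $s5^{-r}+P^2Te^{-\log^2N}$. This is $o(1/(P\log N))$ if the constant in $r$ is large enough.

Fix a good order. By induction on levels, every symbol of a clean block is drawn from its exact conditional law. Indeed, either revealing the symbol leaves the block closed, or the gates feeding it are available and are decoded correctly from their clean majorities. In particular, the answer is correct.

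For the ELBO gap, draw $y\sim p_w$. All decoded values are then correct, so every true symbol receives probability at least $1/2$. Thus $\log\big(p_w(y)/Q_w(y\mid\kappa,\pi)\big)\le P$ always. For good orders, the clean blocks cancel and the bound improves to $mU$. The gap is at most $srm^3/T+o(1)$.

For the leakage, define $p'$ by independently replacing each block of $p_w$ with uniform bits, with probability $1/(NP)$. For good orders and every possible output,
$$\log\frac{Q_w(y\mid\kappa,\pi)}{p'(y)}\le\frac2N+U\big(m+\log(NP)\big).$$
For all orders, the left side is $O(P\log N)$. Hence
$$\mathrm{KL}(Q_w\|F_{p'})\le srm^2\big(m+\log(NP)\big)/T+o(1).$$
This bounds the leakage. Choose $\Lambda_1$ larger than all the polylogarithmic factors above. ∎

### C.6 Proofs of results in Section 4

*Proof of Proposition 4.1.* By adding copy gates, arrange the circuit in $h$ layers of $s$ gates, each reading only the preceding layer. Put $m=2h(s+N)$, and use a prime field of polynomial size greater than $m+s$ as the vocabulary. Layer $t$ receives a block of positions named $1,\dots,m$. Use the linear schedule with $h$ steps.

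Before step $t$, predict uniform symbols in block $t$. Let $n_t$ be the number revealed in this way. At step $t$, evaluate layer $t$ from the preceding layer, or from $w$ if $t=1$. Let $f_t$ be the polynomial of degree below $n_t+s$ that matches the revealed symbols and takes the layer's values at $m+1,\dots,m+s$. Predict $f_t(i)$ at position $i$.

After step $t$, interpolate all revealed symbols of block $t$, both to predict its remaining symbols and to read layer $t$. Lagrange interpolation uses only inverses, iterated sums, and iterated products in the field, so it is in $\mathsf{TC}^0$ (Hesse et al., 2002).

Except with probability $he^{-N/4}$, step $t$ unmasks at least $s$ positions of block $t$ for every $t$. In that case, each interpolation recovers $f_t$ and the answer is correct. Moreover, given such an order, the $f_t$ are independent and uniform among the polynomials with their degree bounds and prescribed layer values. The output law then depends on the order only through $(n_1,\dots,n_h)$. The exceptional orders contribute $o(1)$, since the output has polynomially many bits. The leakage is therefore at most $h\log(m+1)+o(1)$. ∎
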